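# Optimal Online Change Detection against Adaptive Adversaries

Claude

*Autonomous unpublished manuscript*

**Abstract.** A change detector with little memory has blind spots, and an adversary who can inspect it may steer the change into one of them. We determine the smallest delay that a detector with polylogarithmic memory can guarantee against a polynomial-time adversary of this kind, for changes of size $\Delta$ in maximum mean discrepancy. For every normalized kernel with polynomial covering numbers, the answer is given up to logarithmic factors by an explicit formula in the Kolmogorov widths of the feature map. It is $\Delta^{-6}$ for the Gaussian kernel on a large domain, and $\Delta^{-2}+\Delta^{-3d/s}$ for the Matérn kernel of Sobolev order $s$ on $[0,1]^d$. Without an adversary it is $\Delta^{-2}$. The upper bound is attained by a window-free detector that needs no reference data and assumes a collision-resistant hash function. The lower bound is unconditional: one attack defeats every faster detector, whatever cryptography it uses. Against computationally unbounded adversaries, we find the memory threshold below which some changes are never detected.

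## 1 Introduction

An online change detector should raise an alarm soon after the law of a stream switches from $P$ to $Q$. Kalinke and Gavioli-Akilagun [1] gave a non-parametric detector that needs neither reference data nor a window. Its delay is of order $\log(\eta/\alpha)/\Delta^2$, where $\eta$ is the change point, $\alpha$ is the false alarm probability, and $\Delta$ is the maximum mean discrepancy (MMD) between $P$ and $Q$. After $n$ observations it stores $O(r\log n)$ numbers, where $r$ counts random Fourier features. The guarantee requires $r\gtrsim\Delta^{-4}$, so the memory is logarithmic only while $\Delta$ stays fixed.

The large value of $r$ has a benefit. The features approximate the kernel uniformly, so they register every change of size $\Delta$, including one designed by someone who knows them. If $P$ and $Q$ are fixed before the features are drawn, a single feature suffices (Section 3.2). That saving cannot be relied on in intrusion or fraud detection, where the change is designed to go unnoticed. We ask what polylogarithmic memory can guarantee when the change is chosen after inspecting the detector.

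Let $\sigma_j$ be the smallest uniform distance from the kernel's feature map to a subspace of dimension less than $j$. The answer involves two quantities:

$$
J(\Delta)=\max\{j:\sigma_j^2\ge j\Delta^2\},\qquad \mathcal D(\Delta)=\frac1{\Delta^2}\max_{j\le J(\Delta)}j^2\sigma_j^2 .\tag{1}
$$

Our contributions are the following.

- **A robust detector.** Hashed-MMD uses polylogarithmic memory and $O(\log n)$ feature evaluations per observation. Its delay is $\tilde O(\mathcal D(\Delta))$ unless the adversary produces a hash collision (Theorems 1 and 2).
- **Minimax optimality.** A polynomial-time attack forces delay $\mathcal D(\Delta)/\mathrm{poly}(M,\log(1/\Delta))$ on every detector with $M$ bits (Theorem 3 and Corollary 1). The attack only observes whether copies of the detector raise an alarm.
- **The need for computational hardness.** Against an unbounded adversary, $\tilde\Theta(J(\Delta))$ bits are necessary for any finite delay and sufficient for delay $\tilde O(\Delta^{-2})$ (Theorem 4).

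**Table 1.** Consequences for standard kernels, up to logarithmic factors.

| Kernel and domain | Optimal delay in polylogarithmic memory, polynomial-time adversary | Bits needed, unbounded adversary |
|---|---|---|
| Gaussian, cube of side $\Delta^{-3}$ | $\Delta^{-6}$ | $\Delta^{-2}$ |
| Laplace, $[0,1]^d$ | $\Delta^{-6d/(d+1)}$ | $\Delta^{-2d/(d+1)}$ |
| Matérn, $d/2<s<3d/2$, $[0,1]^d$ | $\Delta^{-3d/s}$ | $\Delta^{-d/s}$ |
| Matérn, $s\ge 3d/2$, $[0,1]^d$ | $\Delta^{-2}$ | $\Delta^{-d/s}$ |

Section 2 reviews earlier work and Section 3 fixes the model. Section 4 gives the detector, Section 5 the lower bounds, and Section 6 the limitations. Proofs are in the appendix.

## 2 Related work

Kernel detectors built on the MMD [2] include Scan $B$-statistics [3], NEWMA [4], exponential windows [5] and adaptive forgetting [6], besides [1]. Adversarial change detection has been studied for contaminated data [7] and for an attacker who chooses a small change [8]. These works do not consider an attacker who exploits the detector's memory limit.

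Our adversary is a statistical version of the white-box streaming adversary of Ajtai et al. [9]; see also [10] and the robust hashing of [11]. In those settings the input is known exactly, whereas a distribution is seen only through samples. Hardt and Woodruff [12] gave an efficient adaptive attack on linear sketches. Theorem 3 applies to arbitrary update rules. Memory lower bounds for testing, such as [13, 14], concern alternatives fixed in advance, so they cannot give our rates.

The detector combines Merkle–Damgård chaining [15] with the randomized rounding of replicable learning [16]. Sampling longer near a rounding boundary, at a total cost quadratic in the number of means, is an idea of Hopkins et al. [17], who also relate replicability to isoperimetry. The feature constructions use standard dyadic decompositions from width theory and Maurey's sampling argument, as in [18].

The attack runs the Metropolis chain of [19]. Its analysis is inspired by the theory of Gibbs measures whose gradients have small Gaussian width [20]. The main new step is to show that limited memory forces such gradients. That step starts from a telescoping identity familiar from work on branching programs, for example [21]. The resampling argument for Theorem 4 follows a pattern used in memory checking [22].

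## 3 Preliminaries

This section describes the adversary (Section 3.1) and the kernel quantities (Section 3.2). The letters $c,C$ denote positive absolute constants that may change between statements. The notation $\tilde O,\tilde\Theta$ hides powers of logarithms and of the parameter $\kappa$ defined below.

### 3.1 Problem statement

A detector has a read-only string $U$, possibly random, which holds its features and keys. Its state $S_n$ is a function of $n$, $U$, $S_{n-1}$, the observation $X_n\in\mathcal X$, and fresh coins. One state is an absorbing alarm state, and $N$ is the time at which it is entered.

The detector *uses $M$ bits up to time $n$* if $S_0,\dots,S_n$ lie in a fixed set of $2^M$ states, where $M\ge1$. It has *level $\alpha$* if $\Pr(N<\infty)\le\alpha$ on every i.i.d. stream.

The detector plays the following game.

1. The adversary sees $U$ and chooses $P$.
2. The detector reads i.i.d. observations from $P$. The adversary sees all observations, coins and states.
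3. At a time $\eta\in\mathbb N\cup\{\infty\}$ of its choice, the adversary chooses $Q$. Later observations are i.i.d. from $Q$.

Our main lower bound needs less access. A *probe* runs a copy of the detector from its current state, with fresh coins, on observations supplied by the adversary. It reports only whether the copy raised an alarm.

### 3.2 Kernels, widths and separating features

Let $K$ be a measurable kernel with feature map $\phi(x)=K(\cdot,x)\in\mathcal H_K$, so that $\mathrm{MMD}[P,Q]=\|\int\phi\,d(P-Q)\|$.

**Assumption 1.** $K(x,x)=1$ for all $x$. There is $\kappa\ge1$ such that, for every $\epsilon\in(0,1)$, the set $\phi(\mathcal X)$ contains an $\epsilon$-net of size at most $(2/\epsilon)^\kappa$.

For a fixed Hölder continuous translation-invariant kernel on a subset of $\mathbb R^d$ of diameter $R$, one may take $\kappa=O(d\log(2+R))$. This covers the setting of the delay bound in [1].

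The widths in (1) are

$$
\sigma_j=\inf_{V\subseteq\mathcal H_K,\ \dim V<j}\ \sup_{x\in\mathcal X}\operatorname{dist}(\phi(x),V).
$$

They are non-increasing and $\sigma_1=1$. Hence $1\le J(\Delta)\le\Delta^{-2}$ and $\Delta^{-2}\le\mathcal D(\Delta)\le\Delta^{-6}$ for $\Delta\le1$.

**Example 1.** Suppose $2j$ points have Gram matrix at least $I/2$. Their mean squared distance to any subspace of dimension less than $j$ is then at least $1/4$, so $\sigma_j\ge1/2$. Well-separated points therefore give the first row of Table 1. If $\mathcal H_K$ is the Sobolev space $H^s([0,1]^d)$, then $\sigma_j\asymp j^{1/2-s/d}$ (Theorem 6). This gives the other rows, with $s=(d+1)/2$ for the Laplace kernel.

For comparison, suppose $P$ and $Q$ are fixed in advance, and let $G$ be a centered Gaussian process with covariance $K$. Then $\int G\,d(P-Q)\sim\mathcal N(0,\Delta^2)$ and $\mathbb E\int G^2dP=\mathbb E\int G^2dQ=1$. With high constant probability, this one feature reduces the problem to a scalar mean change of order $\Delta$ with bounded variance. This is the classical sketch of [23]. It fails once $Q$ may depend on $G$, so we need features that work for all pairs simultaneously.

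Call functions $f_1,\dots,f_r:\mathcal X\to[-1,1]$ with resolutions $w_1,\dots,w_r\in(0,1]$ an *$\epsilon$-separating family* if

$$
\mathrm{MMD}[P,Q]\ge\epsilon\quad\Longrightarrow\quad \Big|\int f_i\,d(P-Q)\Big|>w_i\ \text{ for some } i .
$$

The *cost* of the family is $Z=\sum_i1/w_i$.

**Lemma 1.** Let $\epsilon\le1/2$ and $\ell\ge\kappa\log(8/\epsilon)$. Let $\nu$ map each point to a nearest point of the $\epsilon/4$-net in Assumption 1.

(a) There is an $\epsilon$-separating family with at most $C\ell^2J(\epsilon)$ members, resolutions at least $c\epsilon/\ell$, and $Z^2\le C\ell^8\mathcal D(\epsilon)$.

(b) Suppose $K(x,y)=\int e^{\mathrm i\omega^\top(x-y)}d\Lambda(\omega)$, and draw $r=\lceil C\ell^3\epsilon^{-2}\rceil$ independent frequencies from $\Lambda$. With probability at least $1-e^{-\ell}$, the functions $\cos(\omega_i^\top\nu(\cdot))$ and $\sin(\omega_i^\top\nu(\cdot))$, with resolutions $\epsilon/16$, are $\epsilon$-separating.

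## 4 Online change detection via hashed features

We define the stopping time in Section 4.1, give the algorithm in Section 4.2, and state its guarantees in Section 4.3.

### 4.1 The Hashed-MMD stopping time

The detector cannot store the means of a separating family. It therefore measures them one at a time, rounds each to a grid, and feeds the results into a hash function $\mathsf H:\{0,1\}^*\to\{0,1\}^\lambda$. It repeats this scan forever and stops when the digest changes or a scan takes too long.

To avoid false alarms, the rounding must be exactly reproducible from fresh samples. A mean at distance $\varrho$ from the grid needs about $\varrho^{-2}$ samples. After a random shift of the grids, these numbers sum to $O(Z^2)$ with probability at least $1/2$.

The detector runs levels $l=1,2,\dots$ in parallel on the same stream. Level $l$ starts at time $2^l$. It uses the family of Lemma 1(a) with $\epsilon=2^{-l}$ and $\ell=\kappa\log(8/\epsilon)$. The stopping time $N$ is the first alarm at any level.

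### 4.2 The Hashed-MMD algorithm

A call Estimate$(f,\delta)$ that starts at time $n$ reads $\lceil8\delta^{-2}\log(32n^3/\alpha)\rceil$ new observations. It rounds each value of $f$ to the nearest multiple of $\delta$ and returns the average. For a shift $\xi\in[0,1)$, the grid of $f_i$ is $\Gamma_i=w_i(\xi+\mathbb Z)$. The arguments of $\mathsf H$ are encoded injectively.

**Algorithm 1: one level of Hashed-MMD.**

```
Scan(ξ, τ):
    digest ← 0;  spent ← 0
    for i = 1, ..., r:
        for δ = 1, 1/2, 1/4, ...:
            spent ← spent + δ^(-2)
            if spent > 2^15 · Z^2: return FAIL
            y ← Estimate(f_i, δ)
            if dist(y, Γ_i) > τ·δ: break
        digest ← H(digest, floor(y/w_i − ξ))
    return digest

repeat:
    draw ξ uniformly from the multiples of 1/ceil(16Z) in [0,1)
    reference ← Scan(ξ, 3)
until reference ≠ FAIL

loop:
    if Scan(ξ, 1) ≠ reference: raise the alarm
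```

At time $n$, at most $\log_2n$ levels are active. Each evaluates one feature and at most one hash per observation. Each stores two digests and a constant number of integers of size $\mathrm{poly}(\kappa n/\alpha)$. The total memory is $O\big((\lambda+\log(\kappa n/\alpha))\log n\big)$ bits.

### 4.3 Theoretical results

Both guarantees hold under Assumption 1, for $\alpha\in(0,1)$ and any function $\mathsf H$.

**Theorem 1.** Against every adversary, $\Pr(N\le\eta,\ N<\infty)\le\alpha$.

**Theorem 2.** Against every adversary, the following holds with probability at least $1-\alpha$. Let $\Delta\in(0,1/2]$ satisfy $\mathrm{MMD}[P,Q]\ge\Delta$, and put

$$
L=\log(2\eta/\alpha),\qquad D=C\,\kappa^8\log^8(1/\Delta)\,L\,\mathcal D(\Delta).
$$

If $CLD\le\eta<\infty$, then either $\eta<N\le\eta+D$, or by time $\eta+D$ the detector has evaluated $\mathsf H$ at two distinct inputs with the same output.

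The second alternative turns the game into a collision finder. If $\mathsf H$ is a random oracle queried at most $T_0$ times in the whole game, that alternative has probability at most $T_0^22^{-\lambda}$. Thus $O(\log^2n)$ bits suffice against adversaries with a given polynomial running time, for fixed $\kappa$ and $\alpha$.

In the standard model we assume *subexponential collision resistance*: for some $\epsilon_0>0$, circuits of size $2^{\lambda^{\epsilon_0}}$ find collisions with probability at most $2^{-\lambda^{\epsilon_0}}$. A polylogarithmic $\lambda$ then suffices.

One may also use the Fourier features of Lemma 1(b), with $\ell$ increased by $\log(2^{l+1}/\alpha)$ at level $l$. The same proof gives delay $\tilde O(\Delta^{-6})$. These features can be regenerated from a random oracle one at a time, so no table of them is needed.

## 5 Minimax optimality of Hashed-MMD

The next theorem shows that the delay $\mathcal D(\Delta)$ is forced by the memory limit alone.

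**Theorem 3.** Let $K(x,x)=1$ for all $x$, let $\Delta\le1/2$, and let the integers $M,D$ satisfy

$$
\Delta^{-2}\le D\le\frac{c\,\mathcal D(\Delta)}{(M+\log(1/\Delta))^{15}} .\tag{2}
$$

There is an adversary, depending only on $K,\Delta,M,D$, that uses at most $\Delta^{-C}$ probes and arithmetic operations and has the following property. For every $\eta\in\mathbb N$ and every level-$\alpha$ detector that uses $M$ bits up to time $\eta+D$,

$$
\Pr\big(\mathrm{MMD}[P,Q]\ge\Delta\ \text{ and }\ N>\eta+D\big)\ge0.9-\alpha .
$$

The adversary draws $P$ at random and performs a random walk on distributions, biased toward those on which the detector stays silent. Reversibility shows that the detector is still silent at the end of the walk. It remains to rule out that the bias keeps the walk near $P$. We show that the gradients of a low-memory detector's alarm probability are all nearly orthogonal to a typical Gaussian vector. The bias therefore cannot cancel the noise of the walk.

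Delays below a constant multiple of $\Delta^{-2}$ are already excluded by Pinsker's inequality, applied to two laws on two points. Combining this with Theorems 1–3 gives the optimal rate.

**Corollary 1.** Assume subexponential collision resistance and Assumption 1, with $\kappa\le\mathrm{polylog}(1/\Delta)$ and the diameter of $\phi(\mathcal X)$ bounded away from zero. Let $\alpha=1/10$ and $\Delta^{-7}\le\eta\le\mathrm{poly}(1/\Delta)$. As $\Delta\to0$, the best delay that level-$\alpha$ detectors with $\mathrm{polylog}(1/\Delta)$ bits can guarantee with probability $3/4$ against polynomial-time adversaries is $\tilde\Theta(\mathcal D(\Delta))$.

The restriction to efficient adversaries is essential.

**Theorem 4.** Let $K(x,x)=1$ for all $x$, let $\Delta\le1/2$, and let $\eta\in\mathbb N$. Suppose a level-$\alpha$ detector uses $M\le cJ(\Delta)/\log^3(1/\Delta)$ bits up to time $\eta$. Then an unbounded adversary achieves $\mathrm{MMD}[P,Q]\ge\Delta$ and $N=\infty$ with probability at least $0.9-\alpha$.

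This threshold is sharp up to the factors hidden by $\tilde O$. With $\tilde O(J(\Delta))$ bits one can estimate all means in Lemma 1(a) simultaneously, each to within $w_i/4$, on successive blocks of $\tilde O(\Delta^{-2})$ observations. It then suffices to stop when some estimate differs from that of the first block by more than $w_i/2$.

The attack in Theorem 4 only needs to sample a preimage of the state. An efficient detector below the threshold can therefore be secure only if its state map is distributionally one-way in the sense of [24].

## 6 Limitations

The bounds match up to powers of $M$ and of logarithms. They do not determine the trade-off for memory that is polynomial in $1/\Delta$ but smaller than $J(\Delta)$. The read-only string $U$ is free in both bounds, and for a general kernel it contains a data-independent table of features. The attack's running time is a polynomial of large degree. It rules out cryptographic security at smaller delays, but we make no claim that it is practical, and we report no experiments.

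## A Appendix

Appendix A.1 proves the results of the main text. It uses the auxiliary lemmas of Appendix A.2 and the external statements of Appendix A.3. We write $|\cdot|$ for the Euclidean norm.

### A.1 Proofs

#### A.1.1 Proof of Theorem 1

Call an estimate *clean* if its observations all precede or all follow the change. Call it *accurate* if it is within $\delta$ of the corresponding mean.

Rounding contributes error at most $\delta/2$. By Hoeffding's inequality, an estimate started at time $n$ on i.i.d. data is inaccurate with probability at most $\alpha/(16n^3)$, given the past. At most $n$ estimates start at time $n$. Apply a union bound to the run with no change, which agrees with the real run up to $\eta$. Apply another to the estimates that start after $\eta$. The event $\mathcal E$ that all clean estimates are accurate thus has probability at least $1-\alpha/4$.

Let $y$ be an accurate estimate of a mean $\mu$, and put $\varrho=\operatorname{dist}(\mu,\Gamma_i)$. For $\tau\in\{1,3\}$:

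(i) If $\operatorname{dist}(y,\Gamma_i)>\tau\delta$, then $y$ and $\mu$ lie in the same cell and $\varrho>(\tau-1)\delta$.

(ii) If $\varrho>(\tau+1)\delta$, then $\operatorname{dist}(y,\Gamma_i)>\tau\delta$.

Work on $\mathcal E$ and before the change. If the reference scan finished feature $i$ at precision $\delta$, then $\varrho>2\delta$ by (i). By (ii), every later scan finishes that feature at precision $\delta$ or earlier. Later scans therefore spend no more than the reference scan and do not fail. By (i) they return the same digest, so there is no alarm. ∎

#### A.1.2 Proof of Theorem 2

Fix a level and let $\varrho_i$ be the distance from $\int f_i\,dP$ to $\Gamma_i$. Call a shift *good* if $\sum_i\varrho_i^{-2}\le256Z^2$.

For $\xi$ uniform on $[0,1)$, each $\varrho_i$ is uniform on $[0,w_i/2]$. With $t=1/(8Z)$,

$$
\Pr\Big(\min_i\varrho_i<t\Big)\le\frac14,\qquad \mathbb E\sum_i\varrho_i^{-2}\mathbf 1\{\varrho_i\ge t\}\le\sum_i\frac2{w_it}=16Z^2 .
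$$

So with probability at least $1/2$, all $\varrho_i\ge t$ and $\sum_i\varrho_i^{-2}\le64Z^2$. Rounding $\xi$ down as in Algorithm 1 changes each $\varrho_i$ by at most $t/2$. Each drawn shift is therefore good with probability at least $1/2$.

Shifts are drawn after $P$ is chosen. Hence, except with probability $\alpha/4$, at every level $l$ one of the first $\lceil\log_2(2^{l+2}/\alpha)\rceil$ shifts is good. Work on this event and on $\mathcal E$.

By (ii), a pre-change scan with $\tau=3$ finishes feature $i$ at some $\delta\ge\varrho_i/8$. It spends at most $\frac43\cdot64\varrho_i^{-2}$ on that feature. With a good shift the total is below $2^{15}Z^2$, so the scan succeeds.

Take the level with $\epsilon=2^{-l}\in(\Delta/2,\Delta]$. If $4\le j\le J(\epsilon)$, then $j/8\le\lfloor j/4\rfloor\le J(\Delta)$. Monotonicity of the widths gives $\mathcal D(\epsilon)\le256\,\mathcal D(\Delta)$. Up to time $2\eta$, the spending limit bounds the length of every scan by $O(LZ^2)$, which is at most $D/2$ by Lemma 1(a). The reference is therefore fixed by time $2^l+O(LD)\le\eta$.

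Unless an alarm occurs first, a scan using only post-change data is completed by time $\eta+D$. If it fails, the alarm is raised. Otherwise, by (i), it hashes the true cell indices under $Q$. These differ from the indices under $P$ because the family is separating. If the digests nevertheless agree, the last position at which the two chains have different inputs to $\mathsf H$ is a collision. ∎

#### A.1.3 Proof of Theorem 3

**Parameters.** Put $\bar m=M+\log(1/\Delta)$. Let $j$ attain the maximum defining $\mathcal D(\Delta)$, and put $\sigma=\sigma_j$. Condition (2) gives

$$
\bar m^{15/2}/\sqrt c\le j\le\Delta^{-2},\qquad \Delta\sqrt D/\sigma\le\sqrt c\,j/\bar m^{15/2}.\tag{3}
$$

In particular, $M$ and $D$ are polynomial in $1/\Delta$. Choose $C_1$ large, then $C_2$ large, and finally $c$ small. Set

$$
\beta=100(M+5),\quad T=\lceil\Delta^{-C_1}\rceil,\quad p_0=\frac1{400\beta TD},\quad m=\lceil C_2\bar m\rceil,\quad q=\Big\lfloor\frac j{324^2m^4}\Big\rfloor .
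$$

The constant $C_2$ is chosen so that $m\ge\max\{\beta,\,2\log_2(8/\Delta^2)\}$ and

$$
e^{-m}\le p_02^{-M},\qquad e^m\ge200(T+2)2^M(4^MD^2+\Delta^{-2}).\tag{4}
$$

Lemma 2 supplies laws $P_\theta$ on $q$ points and a subspace $E\subset\mathbb R^q$ of dimension $k\ge q/m$. By (3), $k\ge12m$, and $k$ exceeds any prescribed absolute constant when $c$ is small. Let $\gamma$ be the standard Gaussian measure on $E$. Since $\sigma^2\ge j\Delta^2$,

$$
\rho:=\frac{9q\Delta}{\sigma\sqrt k}\le\frac{9\sqrt{qm}\,\Delta}{\sigma}\le\frac1{36m^{3/2}} .\tag{5}
$$

Fix a $C^2$ function $\chi:\mathbb R\to[-\frac12,\frac12]$ with bounded first and second derivatives and $\chi(t)=t$ for $|t|\le\frac14$. For $x\in E$, obtain $\theta(x)$ by applying $\chi$ to each coordinate of $\rho x$ and subtracting the mean. Then $P_{\theta(x)}$ is always a probability measure, and $\theta(x)=\rho x$ when $\|\rho x\|_\infty\le\frac14$.

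**The attack.** Draw $x_0\sim\gamma$ and use $P=P_{\theta(x_0)}$ until time $\eta$.

For the analysis, modify steps $\eta+1,\dots,\eta+D$ so that each jumps to a uniformly random state with probability $p_0$. Let $a_s(\theta)$ be the probability that these modified steps end outside the alarm state, when started from $s$ and fed with $P_\theta$. This differs from the true probability of silence by at most $p_0D$. Put $V_s(x)=\beta a_s(\theta(x))$.

With $s=S_\eta$, $h=T^{-1/2}$ and $b=\sqrt{1-h^2}$, run the following chain for $T$ steps. From $x_i$, propose $y_i=bx_i+h\zeta_i$, where $\zeta_i\sim\gamma$ is independent of the past. Move to $y_i$ with probability $\min\{1,e^{V_s(y_i)-V_s(x_i)}\}$, and otherwise stay. Finally choose $Q=P_{\theta(x_T)}$.

The adversary replaces each value of $a_s$ by the frequency of silence in $(400\beta T)^2$ probes. The expected error is at most $2/(400\beta T)$, so each acceptance probability changes by at most $1/(100T)$. The actual and ideal chains can thus be coupled to agree with probability at least $0.99$. We analyze the ideal chain.

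**The detector stays silent.** Fix $U$ and a state $s$, and start the chain from $\gamma$. It is reversible with respect to $e^{V_s}\gamma$. Its $i$-step kernel $\Pi_i$ therefore satisfies

$$
\gamma(dx)\Pi_i(x,dy)=e^{V_s(y)-V_s(x)}\gamma(dy)\Pi_i(y,dx).
$$

Consequently, for every measurable $A\subseteq E$,

$$
\Pr\big(V_s(x_T)\le V_s(x_0)-\beta/100\big)\le e^{-M-5},\qquad \Pr(x_i\in A)\le e^\beta\gamma(A).\tag{6}
$$

In the game, $s$ depends on $x_0$. Bound $\Pr(S_\eta=s\mid x_0,U)$ by one and sum over $s$. The bounds (6) then hold in the game with an extra factor $2^M$.

The first bound yields $\mathbb E a_{S_\eta}(\theta(x_T))\ge\mathbb E a_{S_\eta}(\theta(x_0))-0.02$. Since the detector has level $\alpha$,

$$
\Pr(N>\eta+D)\ge1-\alpha-0.02-2p_0D\ge0.97-\alpha .\tag{7}
$$

**The gradients are nearly orthogonal to the noise.** By (4), Lemma 3 applies to the modified steps. With its seminorm $\|\cdot\|_*$, define

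$$
\mathcal G=\{x\in E:\|x\|_*\le12m^{3/2},\ \|x\|_\infty\le2\sqrt m\}.
$$

This set is convex and symmetric, and it is determined by $U$.

The total noise $u=h\sum_{i<T}b^{T-1-i}\zeta_i$ is independent of $(U,x_0)$. It is centered Gaussian with covariance $(1-b^{2T})I$, where $1-e^{-1}\le1-b^{2T}\le1$. By Lemma 3(a), (4) and (6), the points $u,x_0,\dots,x_T$ all lie in $\mathcal G$ with probability at least $0.99$.

On this event, (5) gives $\|\rho x_i\|_*\le1/3$, and $\theta(x)=\rho x$ near each $x_i$. Lemma 3(b), $\beta\le m$ and (5) give

$$
|\langle u,\nabla V_s(x_i)\rangle|\le54\rho\, m^{5/2}\Big(1+\sqrt{\tfrac D{qm}}\Big)\le\frac32m+486\,m^{5/2}\frac{\Delta\sqrt D}\sigma\le\frac k4 .\tag{8}
$$

For the last inequality, $3m/2\le k/8$. By (3), the second term is $O(\sqrt c\,j/m^5)$, whereas $k\ge j/(2\cdot324^2m^5)$.

**The walk moves far.** The function $a_s(\theta)$ is an average of numbers in $[0,1]$ against $P_\theta^{\otimes D}$. Differentiating one factor along a unit vector replaces it by a signed measure of total mass at most one in absolute value. The first two derivatives of $a_s$ are thus bounded by $D$ and $D^2$, and those of $V_s$ by $C\beta D^2$. Lemma 4 therefore applies at every point of $\mathcal G$, with $G=\Delta^{-C_0}$ for an absolute constant $C_0$ that does not depend on $C_1$ or $C_2$.

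Unrolling its recursion gives

$$
x_T-x_0=(b^T-1)x_0+u+\frac1{2T}\sum_{i<T}b^{T-1-i}\nabla V_s(x_i)+\sum_{i<T}b^{T-1-i}e_i .\tag{9}
$$

Replace $e_i$ by $e_i\mathbf 1\{x_i\in\mathcal G\}$, which changes nothing on the event above. Splitting into conditional means and martingale differences shows that the last sum has expected norm at most $C(G^5h+\sqrt{G^5h})$. For large $C_1$, its norm is at most one with probability at least $0.99$.

Since $k$ is large, with probability at least $0.99$ we also have $|u|^2\ge k/2$ and $|\langle u,x_0\rangle|\le|u|\sqrt k/10$. Take the inner product of (9) with $u/|u|$ and use (8). With probability at least $0.97$,

$$
|x_T-x_0|\ge|u|-\frac{\sqrt k}{10}-\frac k{8|u|}-1\ge\frac{\sqrt k}3 .
$$

Lemma 2 and the definition of $\rho$ then give $\mathrm{MMD}[P,Q]\ge\sigma\rho\sqrt k/(9q)=\Delta$. Together with (7) and the coupling error, the attack succeeds with probability at least $0.93-\alpha$. ∎

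#### A.1.4 Proof of Theorem 4

Put $\ell=\log_2(8/\Delta^2)$, $j=J(\Delta)$ and $q=\lfloor j/(C\ell^2)\rfloor$. Take $E$ from Lemma 2. For small $c$, its dimension satisfies $k\ge q/(2\ell)\ge2M+10$.

Define $\gamma$, $\rho=9q\Delta/(\sigma_j\sqrt k)$ and $\theta(\cdot)$ as above. Then $\rho^2\le162/(C\ell)$. For large $C$, a draw $x\sim\gamma$ satisfies $\theta(x)=\rho x$ with probability at least $0.99$.

The adversary draws $x\sim\gamma$ and uses $P=P_{\theta(x)}$. At time $\eta$ it draws a fresh $x'$ from the conditional law of $x$ given $(U,S_\eta)$, and uses $Q=P_{\theta(x')}$. The triples $(U,S_\eta,x')$ and $(U,S_\eta,x)$ have the same law. Hence $\Pr(N=\infty)\ge1-\alpha$.

Every ball $B$ of radius $\sqrt k/3$ has $\gamma(B)\le\Pr(\chi_k^2\le k/9)\le e^{-k/2}$. Also,

$$
\Pr(x'\in B\mid U,S_\eta=s)\le\gamma(B)/\Pr(S_\eta=s\mid U).
$$

Averaging over $s$ gives $\Pr(|x'-x|\le\sqrt k/3)\le2^Me^{-k/2}<0.01$. By Lemma 2, $\mathrm{MMD}[P,Q]\ge\Delta$ with probability at least $0.97$. ∎

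#### A.1.5 Proof of Lemma 1

Applying $\nu$ reduces the MMD by at most $\epsilon/2$. We may therefore assume that $P$ and $Q$ live on the net, which has at most $e^\ell$ points, and that $\mu=\int\phi\,d(P-Q)$ has norm at least $\epsilon/2$.

**(a)** Let $J=J(\epsilon)$, and let $2^I$ be the smallest power of two exceeding $J$. Then $I\le C\ell$ and $\sigma_{2^I}^2<2^I\epsilon^2$. For $0\le i\le I$, choose a subspace $W_i$ of dimension less than $2^i$ within uniform distance $2\sigma_{2^i}$ of $\phi(\mathcal X)$.

Let $\Pi_i$ project onto $W_0+\dots+W_i$, let $\Pi_{I+1}$ be the identity, and put $B_i=\Pi_{i+1}-\Pi_i$. The $B_i$ are mutually orthogonal projections summing to the identity. They satisfy $\|B_i\phi(x)\|\le2\sigma_{2^i}$, and $\operatorname{rank}B_i<2^{i+1}$ for $i<I$. For some $i$,

$$
\|B_i\mu\|\ge\epsilon':=\epsilon/(2\sqrt{I+1}).
$$

Work in the finite-dimensional span of the net and the $W_i$. For block $i$, draw $r_i=\lceil C\ell^22^i\rceil$ standard Gaussian vectors $g$. We apply Theorem 5 to each block.

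- For $i<I$, use the unit sphere of the range of $B_i$. Its Gaussian complexity is at most $2^{(i+1)/2}$.
- For $i=I$, use the set of all vectors $B_I\mu$. It is a difference of two convex hulls of at most $e^\ell$ points, so its complexity is $O(\sigma_{2^I}\sqrt\ell)=O(\epsilon\sqrt{2^I\ell})$.

By Markov's inequality, with probability at least $0.9$, every $\mu$ with $\|B_i\mu\|\ge\epsilon'$ has $|\langle g,B_i\mu\rangle|\ge\epsilon'/2$ for some drawn $g$. By a union bound, with probability at least $0.9$, all values $|\langle g,B_i\phi(x)\rangle|$ on the net are at most $A_i=C\sqrt\ell\max\{\sigma_{2^i},\epsilon\}$. Fix a draw with both properties for each block.

The features $\langle g,B_i\phi(\nu(\cdot))\rangle/A_i$, with resolutions $\epsilon'/(4A_i)$, are then separating. Their number and resolutions are as claimed, and

$$
Z\le\frac{C\ell^3}\epsilon\sum_{i=0}^I2^i\max\{\sigma_{2^i},\epsilon\}\le C\ell^4\sqrt{\mathcal D(\epsilon)} .
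$$

Here we used $\sigma_J\ge\epsilon$, the inequality $2^i\le J$ for $i<I$, and the bound $2J\sigma_J$ for the term $i=I$.

**(b)** Let $g(\omega)=|\int e^{\mathrm i\omega^\top x}d(P-Q)|$. Then $g\le2$ and $\int g^2d\Lambda\ge\epsilon^2/4$. Hence one of the $O(\ell)$ values $a=2^i\epsilon/4\le2$, $i\ge0$, satisfies $\Lambda(g\ge a)\ge2\pi_a$, where $\pi_a=c\epsilon^2/(a^2\ell)$.

Replace $P$ and $Q$ by empirical measures of $s_a=\lceil C'a^{-2}\log(10r)\rceil$ draws each, and call the resulting function $g'$. By Hoeffding's inequality, $|g'(\omega)-g(\omega)|>a/4$ with probability at most $1/(10r)$ for each $\omega$. Whatever the sampled frequencies are, some outcome therefore has $|g'-g|\le a/4$ at all of them and on half the measure of $\{g\ge a\}$. In particular, $\Lambda(g'\ge3a/4)\ge\pi_a$.

There are at most $e^{2s_a\ell}$ possible sets $\{g'\ge3a/4\}$. The probability that the frequencies miss one of measure at least $\pi_a$, for some $a$, is at most $\sum_ae^{2s_a\ell-r\pi_a}\le e^{-\ell}$ when $C$ is large. Outside this event, some $\omega_i$ has $g(\omega_i)\ge a/2\ge\epsilon/8$. Its sine or cosine then has a mean difference exceeding $\epsilon/16$. ∎

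### A.2 Auxiliary results

Lemma 2 constructs the hard family. Lemma 3 bounds the sensitivity of any low-memory algorithm on that family. Lemma 4 describes one step of the attack.

**Lemma 2.** Let $q\le j\le J(\Delta)$. There are points $z_1,\dots,z_q\in\mathcal X$ and a subspace $E\subseteq\{\theta\in\mathbb R^q:\sum_i\theta_i=0\}$ of dimension $k\ge q/\log_2(8/\Delta^2)-1$ with the following property. For $P_\theta(z_i)=(1+\theta_i)/q$ and $\theta,\theta'\in E\cap[-1,1]^q$,

$$
\mathrm{MMD}[P_\theta,P_{\theta'}]\ge\sigma_j|\theta-\theta'|/(3q).
$$

*Proof.* Choose the points successively so that each $\phi(z_i)$ is at distance at least $\sigma_j/2$ from the span of its predecessors. Their Gram matrix has determinant at least $(\sigma_j^2/4)^q$ and eigenvalues at most $q$. Let $t$ count its eigenvalues that are at least $\sigma_j^2/8$. Then

$$
(\sigma_j^2/4)^q\le q^t(\sigma_j^2/8)^{q-t},
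$$

so $2^q\le(8q/\sigma_j^2)^t\le(8/\Delta^2)^t$. Intersect the span of these $t$ eigenvectors with the zero-sum hyperplane. ∎

**Lemma 3.** Let $m\in\mathbb N$. Consider $D$ steps of a chain on $2^M$ states. At step $t$ it reads $z_i$ and moves from $s$ to $s'$ with probability $\Phi_t(s'\mid s,i)\ge e^{-m}$. Let $a_s(\theta)$ be the probability of ending in a given set, when started from $s$ with i.i.d. input from $P_\theta$. There is a seminorm $\|\cdot\|_*$ on $E$, determined by the $\Phi_t$ and $m$, with two properties.

(a) A standard Gaussian $x$ in $E$ satisfies $\|x\|_*\le12m^{3/2}$ and $\|x\|_\infty\le2\sqrt m$ with probability at least $1-2(4^MD^2+q)e^{-2m}$.

(b) If $\theta\in E$, $\|\theta\|_\infty<1$ and $\|\theta\|_*\le1/3$, then for all $s$ and all $v\in E$,

$$
|\partial_va_s(\theta)|\le\tfrac92\sqrt{\lceil D/(qm)\rceil}\;\|v\|_* .
$$

*Proof.* Write $\mathbb E_0$ for expectation under uniform input, and $\langle v,f\rangle_0=q^{-1}\sum_iv_if_i$. For $t\le t_1$, let $g_{t,t_1,y,s'}$ be the conditional density of $X_t$ given $S_{t-1}=y$ and $S_{t_1}=s'$. It is computed under uniform input and taken with respect to $P_0$. There are at most $4^MD^2$ such densities. Define

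$$
\|v\|_*=\max_{\substack{s,s',\ 0\le t_0<t_1\le D\\ t_1-t_0\le qm}}\mathbb E_0\Big[\sum_{t=t_0+1}^{t_1}\big|\langle v,g_{t,t_1,S_{t-1},s'}\rangle_0\big|\ \Big|\ S_{t_0}=s,\ S_{t_1}=s'\Big].
$$

**(a)** For a density $g$, let $\mathrm{KL}(g)=\mathbb E_0[g\log g-g+1]$. From $S_{t_0}=s$, the event $S_{t_1}=s'$ has probability at least $e^{-m}$. Conditioning the path of inputs and states on this event therefore costs relative entropy at most $m$. Apply the chain rule and the Markov property, keeping only the terms for the inputs:

$$
\mathbb E_0\Big[\sum_{t=t_0+1}^{t_1}\mathrm{KL}(g_{t,t_1,S_{t-1},s'})\ \Big|\ S_{t_0}=s,\ S_{t_1}=s'\Big]\le m .\tag{10}
$$

Write $g-1=f_1+f_2$, where $f_1$ is supported on $\{g\le2\}$ and $f_2$ on $\{g>2\}$. The function $z\log z-z+1$ is at least $(z-1)^2/4$ for $z\le2$, and at least $(z-1)/4$ for $z\ge2$. Hence $\mathbb E_0f_1^2$ and $\mathbb E_0|f_2|$ are both at most $4\,\mathrm{KL}(g)$.

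The variable $\langle x,f_1\rangle_0$ is centered Gaussian with variance at most $4\,\mathrm{KL}(g)/q$. Each coordinate of $x$ has variance at most one, and $\langle x,1\rangle_0=0$. By a union bound, with the stated probability, $\|x\|_\infty\le2\sqrt m$ and all the densities satisfy

$$
|\langle x,g\rangle_0|\le4\sqrt{m\,\mathrm{KL}(g)/q}+8\sqrt m\,\mathrm{KL}(g).
$$

Sum over at most $qm$ steps, and use Cauchy–Schwarz and (10). This gives $\|x\|_*\le4m^{3/2}+8m^{3/2}$.

**(b)** Let $A_t^\theta$ be the transition matrix of step $t$ under $P_\theta$. Telescoping gives

$$
\prod_{t=t_0+1}^{t_1}A_t^\theta-\prod_{t=t_0+1}^{t_1}A_t^0=\sum_{t=t_0+1}^{t_1}A^\theta_{t_0+1}\cdots A^\theta_{t-1}\,(A_t^\theta-A_t^0)\,A^0_{t+1}\cdots A^0_{t_1}.
$$

The $(y,s')$ entry of $(A_t^\theta-A_t^0)A^0_{t+1}\cdots A^0_{t_1}$ equals that of $A_t^0\cdots A^0_{t_1}$ multiplied by $\langle\theta,g_{t,t_1,y,s'}\rangle_0$.

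Fix $t_0$ and $s$. Let $R_t(y)$ be the ratio of the probabilities of $S_t=y$ under $P_\theta$ and under $P_0$, given $S_{t_0}=s$, with $R_{t_0}=1$. Dividing the $(s,s')$ entry of the identity by the probability under $P_0$ yields

$$
R_{t_1}(s')=1+\mathbb E_0\Big[\sum_{t=t_0+1}^{t_1}R_{t-1}(S_{t-1})\,\langle\theta,g_{t,t_1,S_{t-1},s'}\rangle_0\ \Big|\ S_{t_0}=s,\ S_{t_1}=s'\Big].\tag{11}
$$

Take maxima over all states and all times from $t_0$ to $\min\{t_0+qm,D\}$. By (11), $\max|R-1|\le\frac13\max R$, so $\frac12\le R\le\frac32$. Differentiating (11) along $v$ gives

$$
\max|\partial_vR|\le\tfrac32\|v\|_*+\tfrac13\max|\partial_vR|.
$$

Hence $|\partial_v\log R|\le\frac92\|v\|_*$.

Now divide the $D$ steps into $\lceil D/(qm)\rceil$ blocks of length at most $qm$, and record the states at their ends. The score of this record is the sum of the block scores $\partial_v\log R$. Under $P_\theta$ these are martingale differences, each bounded by $\frac92\|v\|_*$. The derivative $\partial_va_s(\theta)$ is the expectation of their sum times an indicator. Cauchy–Schwarz completes the proof. ∎

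**Lemma 4.** Let $G\ge\dim E\ge1$, and let $V\in C^2(E)$ have gradient and Hessian norms at most $G$. Let $|x|\le G$, $h\in(0,1)$ and $b=\sqrt{1-h^2}$. Propose $y=bx+h\zeta$ with $\zeta$ standard Gaussian. Put $x^+=y$ with probability $\min\{1,e^{V(y)-V(x)}\}$, and $x^+=x$ otherwise. Then

$$
x^+=bx+h\zeta+\tfrac{h^2}2\nabla V(x)+e,\qquad |\mathbb Ee|\le CG^5h^3,\qquad \mathbb E|e-\mathbb Ee|^2\le CG^5h^3 .
$$

*Proof.* Let $B$ indicate rejection, so that $x^+=y-B(y-x)$. We have $|y-x-h\zeta|\le Gh^2$, and Taylor's theorem gives

$$
V(y)-V(x)=h\langle\nabla V(x),\zeta\rangle+O\big(G^3h^2(1+|\zeta|^2)\big).
$$

The function $t\mapsto(1-e^t)_+$ is $1$-Lipschitz and within $t^2/2$ of $t_-=\max\{-t,0\}$. Thus

$$
\mathbb E[B\mid\zeta]=h\langle\nabla V(x),\zeta\rangle_-+O\big(G^3h^2(1+|\zeta|^2)\big).
$$

Since $\mathbb E[\langle v,\zeta\rangle_-\,\zeta]=-v/2$, it follows that $\mathbb E[B(y-x)]=-\frac{h^2}2\nabla V(x)+O(G^5h^3)$. Finally, $\mathbb E[B|y-x|^2]\le G\,\mathbb E|y-x|^3\le CG^4h^3$. ∎

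### A.3 External statements

**Theorem 5** (matrix deviation inequality [25, Theorem 9.1.1]). Let $A$ have $r$ rows of i.i.d. standard Gaussian entries, and let $g$ be one such row. For every bounded set $\mathcal T$,

$$
\mathbb E\sup_{x\in\mathcal T}\big|\,|Ax|-\sqrt r\,|x|\,\big|\le C\,\mathbb E\sup_{x\in\mathcal T}|\langle g,x\rangle| .
$$

The expectation on the right is the Gaussian complexity of $\mathcal T$.

**Theorem 6** (Sobolev widths [26, Section 3.3]). For $s>d/2$, the $j$-th approximation number of the embedding $H^s([0,1]^d)\to C([0,1]^d)$ is of order $j^{1/2-s/d}$.

On a Hilbert space, approximation numbers equal Gelfand numbers. For this embedding the latter are the $\sigma_j$, because $\operatorname{dist}(\phi(x),V)=\sup\{f(x):f\perp V,\ \|f\|\le1\}$.
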